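\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{The region of output mutual informations for a sequence of less noisy
receivers, and a consequence for secure broadcasting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nair and Wang determined the capacity region of the three-receiver less noisy
broadcast channel using one inequality: the mutual information between the
present output and the past outputs cannot increase when an output is taken from
a noisier receiver. We ask whether these mutual informations obey any other
constraint. If all finite alphabets are allowed, they do not. For any number of
receivers and channel uses they fill, up to closure, the cone of all nonnegative
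monotone arrays. The same construction shows that single-letter superposition
coding can lose a factor arbitrarily close to two, the largest possible, when
the noisiest of three receivers is an eavesdropper.
\end{abstract}

\section{Introduction}

Consider $n$ uses, without feedback, of a discrete memoryless broadcast channel
with input $X$ and receivers $Y_1,\ldots,Y_k$. Let $Y_{l,i}$ be the output of
receiver $l$ at time $i$. All alphabets are finite, logarithms are natural,
$[k]=\{1,\ldots,k\}$, and $x^+=\max(x,0)$.

\begin{definition}
We write $Y\succeq Z$, and call $Y$ less noisy than $Z$ \cite{km}, if
$I(U;Y)\ge I(U;Z)$ whenever $U\to X\to(Y,Z)$. Receivers with
$Y_1\succeq\cdots\succeq Y_k$ form a \emph{less noisy sequence}.
\end{definition}

\begin{remark}\label{re:conc}
Let $\phi(p)=I(X;Y)-I(X;Z)$ for $X\sim p$. Then
$I(U;Y)-I(U;Z)=\phi(p_X)-\E\,\phi(p_{X|U})$. Hence $Y\succeq Z$ exactly when
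$\phi$ is concave, as observed by van Dijk \cite{vd}.
\end{remark}

\begin{definition}
A \emph{system} is a less noisy sequence together with a distribution of
$(M,X^n)$, where $M$ is conditionally independent of the outputs given $X^n$.
Its \emph{profile} is the array
\[
T(a)=I(Y_{a_1,1},\ldots,Y_{a_{i-1},i-1};\,Y_{a_i,i}\,|\,M),
\qquad a\in[k]^i,\quad 2\le i\le n .
\]
\end{definition}

Superposition coding achieves the capacity region of a less noisy sequence for
$k=2$ \cite{km} and for $k=3$ \cite{nw}. The converse of Nair and Wang for $k=3$
rests on \cite[Lemma 1]{nw}, which states that
$T(s,\ldots,s,l)\ge T(t,\ldots,t,l)$ for $s<t$ and $l\in\{s,t\}$. Their proof
changes one coordinate at a time, and shows that the whole profile is monotone.

Is monotonicity the only constraint? For degraded receivers it is not. If
$X\to Y_1\to Y_2$, then $T(l,1)-T(l,2)=I(Y_{l,1};Y_{1,2}|M,Y_{2,2})$, and data
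processing gives
\begin{equation}\label{eq:super}
T(1,1)+T(2,2)\ge T(1,2)+T(2,1).
\end{equation}
One might expect a weakened form of \eqref{eq:super} to hold for less noisy
receivers. Theorem~\ref{th:main} shows that none does: every nonnegative
monotone array is a limit of profiles. For instance, $T(1,1)$, $T(1,2)$ and
$T(2,1)$ can all be arbitrarily close to $1$ while $T(2,2)$ is arbitrarily close
to $0$. We are not aware of earlier work on this region.

The answer has an operational consequence. Let $Y_1\succeq Y_2\succeq Z$, where
$Z$ is an eavesdropper. Superposition coding with stochastic encoding is known
to be optimal if $Y_2$ is a degraded version of $Y_1$ (Ekrem and Ulukus
\cite{eu}; see also \cite{bmk}), or if $Z$ is a degraded version of $Y_1$
(Benammar and Piantanida \cite{bp}). Since there are only three outputs,
\cite{nw} suggests that the less noisy ordering alone might suffice.
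Theorem~\ref{th:sec} shows that it does not, and that the worst-case loss is
exactly a factor of two. Multi-letter gains over Marton's bound were recently
found for two receivers without secrecy \cite{hll}. Those gains cannot occur for
less noisy receivers, so the gain here is due to the secrecy constraint.

Both theorems come from one pair $Y\succeq Z$ and one input distribution. When
the outputs are changed from $Z$ to $Y$ one at a time, in any order, the first
change yields almost no information, and each later change yields almost as much
as it would in an isolated channel use. The proofs use some familiar tools. The
second-derivative test of Remark~\ref{re:conc} is the $\chi^2$ criterion of
Makur and Polyanskiy \cite{mp}. The $\alpha\log(1/\alpha)$ contribution of a
rare input is the logarithmic singularity that Siddhu \cite{sid} exploits for
quantum channels. Standard facts on types are taken from \cite{ckb}.

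\section{The profiles of a less noisy sequence}

For words of equal length, $a\le b$ means that $a_r\le b_r$ for every $r$.

\begin{theorem}\label{th:main}
Let $k,n\ge2$. The closure of the set of profiles, over all systems with finite
alphabets, is the set of arrays satisfying
\begin{equation}\label{eq:cone}
T(a)\ge T(b)\ge0\qquad\text{whenever } a\le b .
\end{equation}
Every array with $T(a)>T(b)>0$ for all $a\le b$, $a\ne b$, is itself a profile.
\end{theorem}

By Farkas' lemma, every homogeneous linear inequality valid for all profiles is
therefore a nonnegative combination of the inequalities $T(a)\ge0$ and the
one-coordinate comparisons used in \cite{nw}.

\subsection{Converse}

This is the argument of \cite{nw}. If $Y\succeq Z$ and $(A,B)\to X\to(Y,Z)$,
then conditioning on each value of $B$ gives
\begin{equation}\label{eq:flip}
I(A;Y|B)\ge I(A;Z|B).
\end{equation}
To compare words of length $i$ that differ in one coordinate $r<i$, use the
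chain rule and \eqref{eq:flip}, with $A$ the output at time $i$ and $B$
consisting of $M$ and the other past outputs. For $r=i$, let $A$ be the past
outputs and $B=M$. This proves \eqref{eq:cone}.

Two applications of \eqref{eq:flip} also give the known fact that a product of
less noisy pairs is less noisy: $I(U;Y,Y')\ge I(U;Z,Y')\ge I(U;Z,Z')$.

\subsection{Achievability}

Lemma~\ref{le:list} turns a combinatorial condition on random sets into a less
noisy pair. Lemma~\ref{le:pair} uses it to build the pair described in the
introduction. Lemma~\ref{le:sub} removes an unwanted constant from the mutual
informations.

Let $\Omega$ be a nonempty finite set with $0\notin\Omega$. For a channel with
input alphabet $\Omega\cup\{0\}$, the \emph{list} of an output $y$ is
$\{x\in\Omega:p(y|x)>0\}$. Put
\[
\eta(a,b)=(a+b)\log(a+b)-a\log a-b\log b .
\]

\begin{lemma}\label{le:list}
Let $\mu,\nu$ be probability distributions on the subsets of $\Omega$, and
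suppose that
\[
\psi(A)=\nu\{L:L\cap A\ne\emptyset\}-\mu\{L:L\cap A\ne\emptyset\}
\]
is nondecreasing in $A\subseteq\Omega$. For every $\gamma\in(0,1)$ there are
receivers $Y\succeq Z$, with input alphabet $\Omega\cup\{0\}$ and a common
output alphabet, such that:
\begin{enumerate}
\item the two channels agree on every input in $\Omega$;
\item on input $0$, the lists of $Y$ and $Z$ have distributions within total
variation distance $\gamma$ of $\mu$ and $\nu$, respectively.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $d=|\Omega|$. Let $\lambda_1$ be $(1-\gamma)\mu$ plus mass $\gamma$ on the
empty set. Let $\lambda_2$ be $(1-\gamma)\nu$ plus mass $\gamma/d$ on each
singleton. For an integer $t\ge2$ to be chosen later, let $w=(w_x)_{x\in\Omega}$
have independent coordinates, each uniform on $\{t^{-2},t^{-4},\ldots,t^{-2t}\}$.
Write $\pi$ for the distribution of $w$.

On input $x\in\Omega$, both channels output the triple $(j,L,w)$, $j\in\{1,2\}$,
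with probability
\[
\lambda_j(L)\,\pi(w)\,w_x\,\mathbf 1\{x\in L\}.
\]
These probabilities sum to at most $1/2$. With the remaining probability the
output is $x$. On input $0$, $Y$ equals $(1,L,w)$ with probability
$\lambda_1(L)\pi(w)$, and $Z$ equals $(2,L,w)$ with probability
$\lambda_2(L)\pi(w)$. A triple that can occur has list $L$, so properties 1 and
2 hold. It remains to show that $\phi$ is concave when $t$ is large.

Let $B=\mathbf 1\{X=0\}$. By property 1, $H(X|Y,B)=H(X|Z,B)$. Hence, with
$b_x=p_xw_x$ and $b_L=\sum_{x\in L}b_x$,
\[
\phi(p)=H(B|Z)-H(B|Y)
=\E_w\sum_L\big(\lambda_2(L)-\lambda_1(L)\big)\,\eta(p_0,b_L).
\]
Fix $p$ of full support and a direction $\dot p$. Put
\[
r_x=\frac{\dot p_x}{p_x}-\frac{\dot p_0}{p_0},\qquad
z_x=r_x\sqrt{\frac{p_0b_x}{p_0+b_x}},\qquad x\in\Omega .
\]
The second derivative of $\eta(p_0,b_L)$ along $\dot p$ is $-Q_L$, where
$Q_\emptyset=0$ and otherwise
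\[
Q_L=\frac{p_0b_L}{p_0+b_L}\Big(\sum_{x\in L}\frac{b_x}{b_L}r_x\Big)^2
=\Big(\sum_{x\in L}\kappa_xz_x\Big)^2,\qquad
\kappa_x=\sqrt{\frac{b_x(p_0+b_x)}{b_L(p_0+b_L)}}.
\]
Set $\kappa_x=0$ outside $L$. On $L$ we have
$b_x/b_L\le\kappa_x\le\sqrt{b_x/b_L}$. Thus $\|\kappa\|\le1$ in the Euclidean
norm, and $0\le Q_L\le\|z\|^2$.

Call $w$ \emph{separated} if $b_x/b_{x'}\notin(1/t,t)$ for all $x\ne x'$. Suppose
that $w$ is separated. Let $x_L$ maximize $b_x$ over $L\ne\emptyset$, and let
$e$ be the unit vector at $x_L$. Since $\sum_{x\in L\setminus\{x_L\}}b_x/b_L\le d/t$,
the bounds on $\kappa_x$ give $\|\kappa-e\|^2\le2d/t$. Therefore
\begin{equation}\label{eq:approx}
|Q_L-z_{x_L}^2|=|\langle\kappa-e,z\rangle\langle\kappa+e,z\rangle|
\le2\sqrt{2d/t}\,\|z\|^2 .
\end{equation}
Let $A_x=\{x'\in\Omega:b_{x'}>b_x\}$. We have $x_L=x$ exactly when $L$ meets
$A_x\cup\{x\}$ but not $A_x$. Consequently
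\begin{equation}\label{eq:lead}
\sum_{L\ne\emptyset}\big(\nu(L)-\mu(L)\big)z_{x_L}^2
=\sum_xz_x^2\big(\psi(A_x\cup\{x\})-\psi(A_x)\big)\ge0 .
\end{equation}

When one weight runs through its $t$ values, a ratio involving it lies in
$(1/t,t)$ at most once. Given any single coordinate of $w$, every pair of
coordinates still contains a free one. So, given that coordinate, $w$ fails to
be separated with probability at most $d^2/t$. As $z_x$ depends on $w$ only
through $w_x$,
\begin{equation}\label{eq:bad}
\E_w\big[\|z\|^2\,\mathbf 1\{w\text{ is not separated}\}\big]
\le\frac{d^2}{t}\,\E_w\|z\|^2 .
\end{equation}
Finally, $Q_{\{x\}}=z_x^2$. Combining \eqref{eq:approx}--\eqref{eq:bad},
\begin{align*}
-\phi''&=\frac\gamma d\,\E_w\|z\|^2
+(1-\gamma)\,\E_w\sum_L\big(\nu(L)-\mu(L)\big)Q_L\\
&\ge\Big(\frac\gamma d-4\sqrt{\frac{2d}t}-\frac{d^2}t\Big)\E_w\|z\|^2 .
\end{align*}
The coefficient does not depend on $p$ or $\dot p$, and is positive for large
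$t$. Concavity extends to the boundary of the simplex by continuity.
\end{IEEEproof}

For a pair $Y\succeq Z$ and a set $S\subseteq[n]$, let $O_S$ be the output
sequence obtained by using $Y$ at the times in $S$ and $Z$ at the other times.
Define
\[
G(S)=I(X^n;O_S)-I(X^n;O_\emptyset).
\]

\begin{lemma}\label{le:pair}
For every $n\ge2$ and $\epsilon>0$ there are receivers $Y\succeq Z$ and a
distribution $P$ of $X^n$, with rational probabilities and a common marginal
$p$, such that $c=\phi(p)>0$ and
\begin{equation}\label{eq:pair}
\big|G(S)-c\,(|S|-1)^+\big|\le\epsilon c\qquad\text{for all }S\subseteq[n].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $m\ge2$, $\delta=1/(m+1)$, $\Omega=\{u_j,v_j:j\in\mathbb Z_m\}$ and
$V=\{v_j:j\in\mathbb Z_m\}$. Let $\mu$ and $\nu$ each be uniform on $m+1$ sets,
as follows.
\[
\begin{array}{c|c|c}
&\text{ordinary list with index }j\in\mathbb Z_m&\text{exceptional list}\\ \hline
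\mu&\{u_j\}\cup V&\emptyset\\
\nu&\{u_j\}\cup(V\setminus\{v_j\})&V
\end{array}
\]
Counting the lists that miss $A$ gives
\[
\psi(A)=\begin{cases}
0&\text{if }A\cap V=\emptyset,\\
\delta\,\mathbf 1\{u_j\in A\}&\text{if }A\cap V=\{v_j\},\\
\delta&\text{if }|A\cap V|\ge2 .
\end{cases}
\]
This is nondecreasing. Take $Y\succeq Z$ from Lemma~\ref{le:list} with
$\gamma=\delta^2$.

Let $\mathcal C\subseteq\Omega^n$ consist of
\begin{itemize}
\item the words with no letter in $V$ whose indices have nonzero sum in
$\mathbb Z_m$, and
\item the words with exactly one letter in $V$ whose indices have sum zero.
\end{itemize}
Draw independent lists $L_i$, from $\mu$ for $i\in S$ and from $\nu$ otherwise.
Let $q(S)$ be the probability that $L_1\times\cdots\times L_n$ misses
$\mathcal C$. There are three cases.

Suppose all lists are ordinary, with indices $j_1,\ldots,j_n$. If
$\sum_ij_i\ne0$, the product contains the codeword $(u_{j_1},\ldots,u_{j_n})$.
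If $\sum_ij_i=0$, a codeword in the product must be this word with one $u_{j_i}$
replaced by $v_{j_i}$. That letter belongs to $L_i$ exactly when $i\in S$. So
the product misses $\mathcal C$ exactly when $S=\emptyset$ and $\sum_ij_i=0$.

Suppose only $L_i$ is exceptional. If $i\in S$, the product is empty. If
$i\notin S$, then $L_i=V$ contains a letter that makes the index sum zero, so the
product meets $\mathcal C$.

The remaining case, of two or more exceptional lists, has probability at most
$\binom n2\delta^2$. Since $(1-\delta)/m=\delta$, we obtain
$q(S)=\delta(1-\delta)^{n-1}\max(|S|,1)+O_n(\delta^2)$, where the implied
constant depends only on $n$. Hence
\begin{equation}\label{eq:q}
q(S)-q(\emptyset)=\delta\,(|S|-1)^++O_n(\delta^2).
\end{equation}

Now let $X^n=(0,\ldots,0)$ with rational probability $\alpha$, and otherwise let
$X^n$ be uniform on $\mathcal C$. The marginals are equal and have full support.
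Let $B$ indicate the zero word. Then
\[
H(X^n|O_S)=H(B|O_S)+H(X^n|O_S,B),
\]
and the last term does not depend on $S$, by property 1. Let $P_0$ and
$P_{\mathcal C}$ be the distributions of $O_S$ given $B=1$ and $B=0$. For fixed
channels and $\alpha\to0$,
\[
H(B|O_S)=\sum_o\eta\big(\alpha P_0(o),(1-\alpha)P_{\mathcal C}(o)\big)
=\alpha\log\frac1\alpha\cdot P_0\{o:P_{\mathcal C}(o)>0\}+O(\alpha).
\]
Here $P_{\mathcal C}(o)>0$ exactly when the product of the lists of $o$ meets
$\mathcal C$. By property 2, $G(S)/(\alpha\log(1/\alpha))$ therefore tends to a
number within $2n\delta^2$ of $q(S)-q(\emptyset)$. The same calculation for one
letter shows that $c/(\alpha\log(1/\alpha))$ tends to a number within
$2\delta^2$ of $\psi(\Omega)=\delta$. By \eqref{eq:q},
\[
\lim_{\alpha\to0}G(S)/c=(|S|-1)^++O_n(\delta).
\]
Choose $m$ large, and then $\alpha$ small.
\end{IEEEproof}

For a system and a word $a\in[k]^i$, $1\le i\le n$, write
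$O_a=(Y_{a_1,1},\ldots,Y_{a_i,i})$. The total correlation of these outputs is
\begin{equation}\label{eq:tau}
\tau(a)=\sum_{r=1}^iH(Y_{a_r,r}|M)-H(O_a|M)
=\sum_{r=1}^iI(X_r;Y_{a_r,r}|M)-I(X^i;O_a|M).
\end{equation}
It is nonnegative, and it determines the profile through
$T(a)=\tau(a)-\tau(a_1,\ldots,a_{i-1})$. The next lemma is a random coding
argument in which the codewords are permutations.

\begin{lemma}\label{le:sub}
Let a system with constant $M$ have total correlations $\tau$, and let $R>0$.
There are systems whose total correlations $\tau_N$ satisfy
$\tau_N(a)/N\to(\tau(a)-R)^+$ as $N\to\infty$, for all words $a$ of length at
most $n$.
\end{lemma}

\begin{IEEEproof}
Use the $N$-fold product of the channel. Draw an $n\times N$ array whose columns
are independent copies of $X^n$. Independently, let
$M=(\sigma_1,\ldots,\sigma_K)$, where $K=\lceil e^{NR}\rceil$ and the $\sigma_j$
are independent uniform $n$-tuples of permutations of $[N]$. Let $J$ be uniform
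on $[K]$ and independent of the rest. At time $r$, send row $r$ permuted by the
$r$th entry of $\sigma_J$.

Fix $a$, and let $\mathbf O$ be the corresponding output array, with rows
$\mathbf O_r$. In the next formulas $Y_{a_r,r}$ and $O_a$ refer to the original
system. Given $M$, each row has i.i.d.\ entries, so
$H(\mathbf O_r|M)=NH(Y_{a_r,r})$. Also $H(\mathbf O|M,J)=NH(O_a)$. Thus
\[
\tau_N(a)=N\tau(a)-I(J;\mathbf O|M).
\]
It suffices to show that $I(J;\mathbf O|M)/N\to\min(R,\tau(a))$. The upper bound
follows from $H(J)=\log K$ and $\tau_N(a)\ge0$.

Let $P_\sigma$ be the distribution of $\mathbf O$ when the tuple $\sigma$ is
used, and let $\bar P$ be its average over $\sigma$. Jensen's inequality, applied
to the unused tuples, gives
\[
I(J;\mathbf O|M)
=-\E\log\frac{\sum_jP_{\sigma_j}(\mathbf O)}{K\,P_{\sigma_J}(\mathbf O)}
\ge-\E\log\Big(\frac1K+\frac{\bar P(\mathbf O)}{P_{\sigma_J}(\mathbf O)}\Big).
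\]
Since $\bar P$ is invariant under separate permutations of the rows,
$\bar P(\mathbf O)\le\prod_r\Gamma_r^{-1}$, where $\Gamma_r$ is the size of the
type class of $\mathbf O_r$. The variables
\[
\xi_N=\frac1N\log P_{\sigma_J}(\mathbf O)+\frac1N\sum_r\log\Gamma_r
\]
are uniformly bounded. By the law of large numbers they converge in probability
to $-H(O_a)+\sum_rH(Y_{a_r,r})=\tau(a)$. Hence
\[
I(J;\mathbf O|M)\ge N\,\E\min(R,\xi_N)-\log2=N\min(R,\tau(a))-o(N),
\]
as required.
\end{IEEEproof}

We now assemble the proof of Theorem~\ref{th:main}. The profiles form a convex
cone. Two profiles are added by using the product channel with independent
inputs. A profile is multiplied by $s\in[0,1]$ by adding to $M$ a coin which,
with probability $1-s$, replaces the input by a constant.

By taking level sets, every array satisfying \eqref{eq:cone} is a nonnegative
combination of indicators $\mathbf 1_D$, where $D\subseteq[k]^i$ is a down-set:
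$a\in D$ and $b\le a$ imply $b\in D$. Here $\mathbf 1_D$ vanishes on words of
other lengths. It suffices to approximate these indicators. Sending constants
after time $i$, we may assume that $i=n$.

Take $Y,Z,P,c$ from Lemma~\ref{le:pair}. Form a channel with input $(x,\beta)$,
$\beta\in[k]$. Receiver $l$ observes $\beta$, together with $Y$ if $l<\beta$ and
with $Z$ if $l\ge\beta$. Conditioning on $\beta$ shows that this is a less noisy
sequence. For $b\in[k]^n$, send $(X_r,b_r)$ at time $r$, with $X^n\sim P$ and
$M$ constant. A word $a\in[k]^n$ then selects $O_S$ with $S=\{r:a_r<b_r\}$. If
$\tau_0$ is the total correlation of $O_\emptyset$, then \eqref{eq:tau} and
\eqref{eq:pair} show that the total correlation at $a$ is
\[
\tau_0+c|S|-G(S)=\tau_0+c-c\,\mathbf 1\{b\le a\}\pm\epsilon c,
\]
where $\pm x$ denotes an error of absolute value at most $x$.

Take the product of these systems over the $g\le k^n$ words
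$b\in[k]^n\setminus D$. Add one more component, seen noiselessly by every
receiver, whose $n$ inputs are uniform in $\mathbb Z_h$ subject to having sum
zero. It adds $\log h$ to the total correlation of words of length $n$, and
nothing to that of shorter words. With $R=\log h+g(\tau_0+c)-c$, the resulting
system satisfies
\[
\tau(a)-R=c-c\,\big|\{b\notin D:b\le a\}\big|\pm g\epsilon c,
\qquad a\in[k]^n .
\]
The set in this formula is empty if $a\in D$, and contains $a$ otherwise. Choose
$h$ so large that $R$ exceeds $\tau(a)$ for every shorter word $a$. Then
$(\tau(a)-R)^+$ is zero on the shorter words, and is
$c\,\mathbf 1_D(a)\pm g\epsilon c$ on $[k]^n$.

Apply Lemma~\ref{le:sub} and divide the resulting profiles by $Nc$. Their limit
is within $k^n\epsilon$ of $\mathbf 1_D$ in every coordinate. Since $\epsilon$ is
arbitrary, the first assertion of the theorem follows. The second follows
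because a convex set in finite dimension contains the interior of its closure.
\hfill$\blacksquare$

\section{Two less noisy receivers and an eavesdropper}

Let $Y_1\succeq Y_2\succeq Z$. A stochastic encoder sends independent uniform
messages $M_1,M_2$ to $Y_1,Y_2$.

\begin{definition}
The \emph{secrecy capacity region} $\mathcal S$ is the closure of the set of
rate pairs for which the error probability and $I(M_1,M_2;Z^\ell)/\ell$ can both
be made to tend to zero as the block length $\ell$ grows. The
\emph{superposition region} $\mathcal R$ is the closure of the set of
nonnegative pairs satisfying
\begin{align*}
R_2&\le I(U;Y_2)-I(U;Z),\\
R_1+R_2&\le I(U;Y_2)-I(U;Z)+I(X;Y_1|U)-I(X;Z|U)
\end{align*}
for some $U\to X\to(Y_1,Y_2,Z)$.
\end{definition}

We use two known results. First, $\mathcal R\subseteq\mathcal S$ whenever
$Y_1\succeq Y_2\succeq Z$. This is \cite[Theorem 2]{bp} with, in the notation of
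that paper, $T$ constant, $Q=U_2=U$ and $U_1=X$; the ordering makes its other
constraints redundant. Second, by Csisz\'ar and K\"orner \cite{ck}, the secrecy
capacity of receiver $l$ alone is
\[
C_l=\max_{p(x)}\big[I(X;Y_l)-I(X;Z)\big],
\]
so that $\mathcal S\subseteq[0,C_1]\times[0,C_2]$.

\begin{theorem}\label{th:sec}
Every channel with $Y_1\succeq Y_2\succeq Z$ satisfies
$\mathcal S\subseteq2\mathcal R$, and the factor $2$ cannot be reduced. Indeed,
for every $\zeta\in(0,1)$ there is such a channel, with finite alphabets
depending on $\zeta$ and with $C_1,C_2>0$, for which
\[
\mathcal R=\Big\{(R_1,R_2)\ge0:\frac{R_1}{C_1}+\frac{R_2}{C_2}\le1\Big\}
\qquad\text{but}\qquad(1-\zeta)(C_1,C_2)\in\mathcal S .
\]
\end{theorem}

\begin{IEEEproof}
Taking $U$ constant and $U=X$ shows that $(C_1,0)$ and $(0,C_2)$ lie in
$\mathcal R$. The region is convex, because $Y_2\succeq Z$ allows a time-sharing
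variable to be absorbed into $U$. So $\mathcal R$ contains the displayed
triangle, and $\mathcal S\subseteq2\mathcal R$.

\emph{The channel.} Fix $n\ge3$ with $2/n\le\zeta$, and put $\theta=1/n^2$. Take
$Y,Z,P,p,c$ from Lemma~\ref{le:pair} with $\epsilon=1/n$. Let $N$ tend to
infinity through integers for which $P$ is a type. The new input alphabet
$\tilde{\mathcal X}$ is the set of sequences of length $N$ and type $p$. The
first receiver observes $\tilde Y=Y^N$, and the eavesdropper observes
$\tilde Z=Z^N$. The second receiver observes $\tilde Y$ with probability $\theta$
and $\tilde Z$ otherwise. This choice is independent of everything else and is
revealed to that receiver. Then
\begin{equation}\label{eq:mix}
I(U;Y_2)=\theta I(U;\tilde Y)+(1-\theta)I(U;\tilde Z)
\end{equation}
for every auxiliary $U$. So the three outputs form a less noisy sequence, and
$C_2=\theta C_1$.

Let $\tilde\phi$ be the function of Remark~\ref{re:conc} for
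$(\tilde Y,\tilde Z)$. Consider any distribution $\tilde p$ of $X^N$ on
$\tilde{\mathcal X}$, and put $W_j=(Y^{j-1},Z_{j+1}^N)$. Changing one output at
a time gives
\[
\tilde\phi(\tilde p)=\sum_{j=1}^N\E\,\phi(p_{X_j|W_j})
\le N\phi\Big(\frac1N\sum_{j=1}^Np_{X_j}\Big)=Nc ,
\]
where the inequality is concavity. Hence $C_1\le Nc$.

\emph{The superposition region.} For any $(U,\tilde X)$, let
$s=\E\,\tilde\phi(p_{\tilde X|U})$. By \eqref{eq:mix} and Remark~\ref{re:conc},
the constraints of $\mathcal R$ imply $R_2\le\theta(C_1-s)$ and
$R_1+R_2\le s+\theta(C_1-s)$. Adding $1/\theta-1$ times the first to the second
gives $R_1+R_2/\theta\le C_1$. Thus $\mathcal R$ is the triangle.

\emph{Coding over $n$ uses.} Choose an $n\times N$ array uniformly among those
whose sequence of columns has type $P$. Let $U$ consist of $n$ independent
uniform permutations of $[N]$, independent of the array. Let $\tilde X_i$ be row
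$i$ permuted by the $i$th permutation. Then $\tilde X_1,\ldots,\tilde X_n$ are
independent and uniform on $\tilde{\mathcal X}$. Given $U$, the permutations can
be undone at the outputs.

On a memoryless channel, an input uniform on a type class gives the same mutual
information as the corresponding i.i.d.\ input, up to $O(\log N)$. Indeed, the
difference is the divergence between the two output distributions. This is at
most the divergence between the two input distributions, which is $O(\log N)$.
Consequently, with $\tilde O_S$ defined like $O_S$,
\begin{align*}
\tilde\phi(p_{\tilde X_i})&=Nc+o(N),\\
I(\tilde X^n;\tilde O_S|U)-I(\tilde X^n;\tilde O_\emptyset|U)&=NG(S)+o(N).
\end{align*}
In particular, $C_1>0$ for large $N$.

The $n$-fold product of the new channel is again a less noisy sequence, so its
superposition region is achievable. Let $S$ be the random set of times at which
the second receiver observes $\tilde Y$. Then $\mathcal S$ contains the pair
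given by
\begin{align*}
nR_1&=I(\tilde X^n;\tilde Y^n|U)-I(\tilde X^n;\tilde Z^n|U)=N\,G([n])+o(N),\\
nR_2&=I(U;Y_2^n)-I(U;\tilde Z^n)=N\big(n\theta c-\E\,G(S)\big)+o(N).
\end{align*}
By \eqref{eq:pair}, $G([n])>(n-2)c$. Since $G(\emptyset)=0$ and
$(|S|-1)^+\le\binom{|S|}2$, it also gives
\[
\E\,G(S)\le c\binom n2\theta^2+\frac cn\Pr(S\ne\emptyset)
\le\frac3{2n}\,n\theta c .
\]
For large $N$ we therefore have $R_1\ge(1-2/n)Nc$ and $R_2\ge(1-2/n)\theta Nc$.
Since $C_1\le Nc$ and $C_2=\theta C_1$, it follows that
$R_l\ge(1-\zeta)C_l$ for $l=1,2$.
\end{IEEEproof}

\begin{remark}
A strict loss occurs already with three input letters. Let $X\in\mathbb Z_3$.
Let $Y_1$ be $X$ erased with probability $1/2$, and let $Z$ be $X$ plus an
independent fair bit, modulo $3$. For this pair,
\[
2\phi(p)=\sum_x\big[(1-p_x)\log(1-p_x)-p_x\log p_x\big].
\]
If $\sum_x\dot p_x=0$, the Cauchy--Schwarz inequality gives
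$\dot p_x^2/(1-p_x)\le p_x\sum_{x'}\dot p_{x'}^2/p_{x'}$. Summing over $x$ shows
that $\phi$ is concave. (This is an instance of domination by an erasure channel
\cite{pw}.) By symmetry, $C_1=\frac12\log\frac43$.

Define $Y_2$ as in \eqref{eq:mix}, with any $\theta\in(0,1)$. Then $\mathcal R$
is again the triangle. Take $X_1,X_2$ independent and uniform, and let
$U=X_2-X_1$. Given $U$, the equivocation of the input is $\frac12\log2$ when at
least one of the two outputs comes from $Z$, and $\frac14\log3$ when both come
from $Y_1$. Coding over two uses therefore achieves $R_1=C_1/4$ and
$R_2=(1-\theta/4)C_2$. This pair lies outside $\mathcal R$.
\end{remark}

\section{Conclusion}

Over all finite alphabets, and up to closure, the mutual informations between
past and present outputs of a less noisy sequence are constrained only by
nonnegativity and the monotonicity found by Nair and Wang. With two receivers
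and a noisier eavesdropper, the worst-case loss of single-letter superposition
coding is a factor of two. Theorem~\ref{th:main} does not address inequalities
that depend on the alphabet size, or that involve other terms such as
$I(X_i;Y_{l,i}|M)$. We also do not know whether the loss under secrecy stays
bounded as the number of legitimate receivers grows.

\end{document}
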